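\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\title{Splitting theorems in multitask and continual learning:\\ when commuting tasks must be modular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Backward error analysis attaches two conflict terms to a pair of tasks: the inner product of their gradients and the Lie bracket of their gradients. We determine what a model must look like for these terms to vanish. For analytic losses on $\R^n$, both vanish exactly when the tasks use two fixed orthogonal subspaces of parameters. This is also the only way for gradient steps on one task to leave the other unchanged. We then prove a splitting theorem for the bracket alone, for any number of tasks. If their joint loss has one Morse--Bott critical manifold that is a point or is sufficiently curved, then commuting tasks split the parameter space into orthogonal modules, on each of which all task losses are proportional. Counterexamples show that none of these hypotheses can be removed. Finally, for two smooth tasks with a strongly convex sum, a small bracket implies approximate modularity in mean square, with constants independent of the dimension. The corresponding uniform statement is false.
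\end{abstract}

\section{Introduction}

A model trained on several tasks should share parameters between them without letting one task damage another. {\bf Backward Error Analysis} (BEA) \cite{barrett,smith} gives a way to measure the damage. Using it, Dherin \cite{dherin} found one conflict term for multitask learning, the inner product $\langle\nabla L_1,\nabla L_2\rangle$, and another for continual learning, the Lie bracket $[\nabla L_1,\nabla L_2]$. That work conjectures a link between the bracket and catastrophic forgetting, and it suggests informally that tasks with zero bracket occupy subspaces that do not interact. The bracket has since been used to choose training orders \cite{rukhovich,sweeney} and to predict forgetting \cite{kwapong}. A trivial way to remove both terms is {\bf parameter isolation}, which gives each task its own weights. Could a better architecture remove them while sharing its weights?

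The closest results leave this question open. The linear case reduces to principal angles between subspaces \cite{evron}. Li, Wang, Lee and Arora \cite{li} relate commuting gradients to mirror descent. On Euclidean space they exhibit two families of examples, the separable ones and the commuting quadratic ones, while on submanifolds they obtain every mirror flow from Nash's embedding theorem. Lee and Toner \cite{leetoner} show that order-invariant learners have losses of exponential-family form. They allow any preconditioner, but assume that the updates span the whole parameter space at every point. Their normal form, like the classical one for commuting vector fields \cite{lee}, uses local curvilinear coordinates, so it does not say which weights are shared.

{\bf Our contribution:} We show that for ordinary gradient descent the splitting is linear, orthogonal and global. 1) For analytic losses, parameter isolation is equivalent to the vanishing of both conflict terms, and also to the absence of any effect of steps on one task upon the other (Theorem \ref{thm:isolation}). Hence an analytic model that does not isolate its tasks has, generically, both a nonzero bracket and forgetting. This is a qualitative form of the conjecture in \cite{dherin}. 2) Our main result, Theorem \ref{thm:main}, classifies commuting tasks under a condition on one critical manifold: they can share a block of parameters only if they optimize the same function of it, up to scale. The theorem needs no convexity and allows overparameterization. 3) We prove a dimension-free stability theorem and show where stability breaks down (Theorem \ref{thm:stable}).

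\section{Background on commuting gradients}
\label{sec:background}

A task is a loss $L_i:\R^n\to\R$. We write $X_i=\nabla L_i$ and $A_i=\nabla^2L_i$. The Jacobian of a map $F$ is $DF$, and the pseudoinverse of a matrix $A$ is $A^+$. The Lie bracket of two task gradients is
\[
[X_i,X_j]=A_jX_i-A_iX_j .
\]
We say that the tasks {\bf commute} if all these brackets vanish identically. Equivalently, their gradient flows can locally be run in any order with the same result \cite{lee}. ``Analytic'' means real analytic. This covers the usual losses of networks built from tanh, GELU or softmax attention. An analytic identity on $\R^n$ that holds on a set of positive measure holds everywhere.

\begin{definition}
The tasks $L_1,\dots,L_T$ are {\bf modular} if there are mutually orthogonal subspaces $V_1,\dots,V_K$ with orthogonal projections $P_k$, functions $\ell_k:V_k\to\R$, and constants $c_{ik}$ such that
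\begin{equation}\label{eq:modular}
L_i(\theta)=c_{i0}+\sum_{k=1}^Kc_{ik}\,\ell_k(P_k\theta)\qquad\text{for all $i$ and all }\theta\in\R^n .
\end{equation}
They are {\bf isolated} if there are mutually orthogonal subspaces $V_1,\dots,V_T$ such that each $L_i(\theta)$ depends only on $P_i\theta$.
\end{definition}

Isolated tasks are modular. Modular tasks commute, since $A_jX_i=\sum_kc_{ik}c_{jk}\nabla^2\ell_k\nabla\ell_k$ is symmetric in $i$ and $j$. The converse statements rest on three lemmas.

\begin{lemma}\label{lem:hessians}
Commuting analytic tasks satisfy $A_i(\theta)A_j(\theta)=A_j(\theta)A_i(\theta)$ at every $\theta$.
\end{lemma}

\begin{proof}
The Jacobian of $[X_i,X_j]$ is the sum of the antisymmetric matrix $A_jA_i-A_iA_j$ and the symmetric matrix $\nabla^3L_j[X_i]-\nabla^3L_i[X_j]$. Both must vanish.
\end{proof}

The common eigenspaces may still rotate with $\theta$. The next lemma restricts this rotation. It is the form for Hessians of the classical argument on complete nullity leaves, due to Hartman and Nirenberg \cite{hartman} and Ferus \cite{ferus}.

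\begin{lemma}\label{lem:lines}
Let $u$ be analytic on $\R^n$. Let $w$ be an analytic vector field on an open set $U$ with $\nabla^2u\,w=0$. Then
\begin{equation}\label{eq:lines}
\nabla u(\theta+tw(\theta))=\nabla u(\theta)\qquad(\theta\in U,\ t\in\R).
\end{equation}
If $Dw$ is symmetric, then $\nabla^2u\,Dw=0$ on $U$.
\end{lemma}

\begin{proof}
Near a point where $\nabla^2u$ has maximal rank, $\nabla u$ is a submersion onto a submanifold. The range of $\nabla^2u(\theta)$ is the tangent space of that submanifold at $\nabla u(\theta)$, so it is constant along each fiber. Its orthogonal complement $\ker\nabla^2u(\theta)$ is the tangent space of the fiber. The fibers are therefore open pieces of affine spaces, which gives \eqref{eq:lines} for small $t$. Analyticity extends it to all $t$. Points of maximal rank are dense, so continuity extends it to all $\theta\in U$.

Differentiating \eqref{eq:lines} gives $\nabla^2u(\theta+tw)(I+tDw)=\nabla^2u(\theta)$. If $Dw\,v=\lambda v$ with $\lambda\ne0$, the choice $t=-1/\lambda$ yields $\nabla^2u(\theta)v=0$. When $Dw$ is symmetric, such vectors span its range.
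\end{proof}

The last lemma turns orthogonality at each point into orthogonality between different points. It plays the role of Moore's lemma in submanifold theory \cite{moore}.

\begin{lemma}\label{lem:span}
Let $F,G$ be analytic vector fields on a connected open set $U$. Suppose that $\langle F,G\rangle=0$, $DF^\top G=0$ and $\ker DF+\ker DG=\R^n$ at every point. Then $\langle F(\theta),G(\theta')\rangle=0$ for all $\theta,\theta'\in U$.
\end{lemma}

\begin{proof}
Consider the multilinear forms
\[
\Sigma_{p,q}(v_1,\dots,v_p;w_1,\dots,w_q)=\langle D^pF[v_1,\dots,v_p],\,D^qG[w_1,\dots,w_q]\rangle .
\]
They vanish on $U$ when $p+q\le1$. Suppose they vanish when $p+q=s\ge1$. Differentiating in a direction $u$ gives $\Sigma_{p+1,q}(u,v;w)=-\Sigma_{p,q+1}(v;u,w)$. So every form of order $s+1$ equals, up to sign, the fully symmetric form $\Sigma_{s+1,0}$. Written as $\pm\Sigma_{1,s}$, this form vanishes when one argument lies in $\ker DF$. Written as $\pm\Sigma_{s,1}$, it vanishes when one argument lies in $\ker DG$. Hence it is zero. By induction, the analytic function $\langle F(\theta),G(\theta')\rangle$ has zero Taylor series on the diagonal of $U\times U$.
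\end{proof}

The condition on kernels holds whenever $DG$ is symmetric and $DF\,DG=0$, since then $\R^n=\ker DG+\ran DG$ and $\ran DG\subset\ker DF$.

\section{Parameter isolation when both conflict terms vanish}

Orthogonal gradients alone do not imply isolation. The functions $x^2-y^2$ and $xy$ share both parameters, yet the gradient flow of either one preserves the other. Gradient \emph{steps} are much more rigid, and the Lie bracket accounts exactly for the difference.

\begin{theorem}\label{thm:isolation}
Let $L_1,L_2$ be analytic on $\R^n$, and let $U$ be a nonempty open set. The following are equivalent:
\begin{enumerate}
\item[(a)] $L_1(\theta-h\nabla L_2(\theta))=L_1(\theta)$ for all $\theta\in U$ and all $h$ in some nonempty open interval.
\item[(b)] $\langle\nabla L_1,\nabla L_2\rangle=0$ and $[\nabla L_1,\nabla L_2]=0$ on $U$.
\item[(c)] The two tasks are isolated.
\end{enumerate}
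\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a), which then holds for all $(\theta,h)\in\R^n\times\R$. Its derivative in $h$ at $0$ gives $\langle X_1,X_2\rangle=0$, and hence $A_1X_2+A_2X_1=0$. Its gradient in $\theta$ gives
\[
\big(I-hA_2(\theta)\big)\,X_1\big(\theta-hX_2(\theta)\big)=X_1(\theta).
\]
Take $h=1/\lambda$, where $\lambda$ is a nonzero eigenvalue of $A_2(\theta)$. The identity shows that $X_1(\theta)$ is orthogonal to the corresponding eigenspace. Thus $A_2X_1=0$, so $A_1X_2=0$ as well, and (b) follows.

Assume (b), which then holds on $\R^n$. Both $A_2X_1+A_1X_2$ and $A_2X_1-A_1X_2$ vanish, so $A_1X_2=0$. Lemma \ref{lem:lines} with $u=L_1$ and $w=X_2$ gives $A_1A_2=0$. By Lemma \ref{lem:span}, the span $V_1$ of all values of $X_1$ is orthogonal to the span $V_2$ of all values of $X_2$. This is (c).
\end{proof}

We can now pass from losses to models. Let $f_i:\R^n\to\R^{d_i}$ collect the outputs of an analytic model on the inputs of task $i$. Let
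\[
L_i(\theta)=\psi_i(f_i(\theta))-\langle y_i,f_i(\theta)\rangle ,
\]
where $y_i$ is the label vector and $\psi_i$ is analytic with positive definite Hessian. Up to constants, this includes least squares, and cross-entropy with soft labels when logits are measured against a reference class.

\begin{corollary}\label{cor:labels}
Either $f_1$ and $f_2$ depend only on the projections of $\theta$ onto two orthogonal subspaces, one for each task, or both of the following hold:
\begin{enumerate}
\item[(1)] $[\nabla L_1,\nabla L_2](\theta)\ne0$ for almost every $(\theta,y_1,y_2)$.
\item[(2)] For each $h>0$, $f_1(\theta-h\nabla L_2(\theta))\ne f_1(\theta)$ for almost every $(\theta,y_2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $J_i=Df_i$, $\Psi_i=\nabla^2\psi_i(f_i)$ and $r_i=\nabla\psi_i(f_i)-y_i$. Then $X_i=J_i^\top r_i$ and $A_i=J_i^\top\Psi_iJ_i+\sum_ar_{ia}\nabla^2f_{ia}$. At fixed $\theta$, the residuals $r_i$ take all values as the labels vary.

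If (1) fails, the bracket vanishes for all $(\theta,r_1,r_2)$. Setting $r_2=0$ gives $J_2^\top\Psi_2J_2J_1^\top=0$, and therefore $J_2J_1^\top=0$. The bracket then reduces to $\sum_{a,b}r_{1a}r_{2b}[\nabla f_{1a},\nabla f_{2b}]$. So each pair $(f_{1a},f_{2b})$ satisfies (b). If (2) fails for one $h$, then $f_1(\theta-hJ_2^\top r_2)=f_1(\theta)$ for all $(\theta,r_2)$. Taking $r_2$ along a coordinate axis shows that each pair satisfies (a). In either case Theorem \ref{thm:isolation} gives $\langle\nabla f_{1a}(\theta),\nabla f_{2b}(\theta')\rangle=0$ for all $a,b,\theta,\theta'$. The spans of these two families of gradients are the required subspaces.
\end{proof}

\paragraph{Interpretation:} \emph{Forgetting and order dependence occur in the same models.} If $\theta$ fits the first task exactly, meaning $r_1=0$, then any change in $f_1$ strictly increases $L_1$. So (2) expresses forgetting, while (1) expresses order dependence. The only analytic architectures that escape either one are those that isolate the tasks, however many parameters they have. The statement is qualitative and does not bound the size of either effect. Theorem \ref{thm:isolation} also applies to a ReLU network on each activation region, since there its outputs agree with polynomials in $\theta$.

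\section{Modularity when the Lie bracket vanishes}

We now fix the labels and drop all assumptions on inner products. Let $L_1,\dots,L_T$ be analytic on $\R^n$. Choose real weights $\alpha_i$, and form the joint loss $L=\sum_i\alpha_iL_i$, with $X=\nabla L$ and $A=\nabla^2L$.

\begin{definition}
A {\bf Morse--Bott manifold} of $L$ is a nonempty analytic submanifold $M\subset\R^n$ on which $X=0$ and $\ker A(m)=T_mM$. It need not be closed, and it may be a single point.
\end{definition}

Examples are a nondegenerate critical point, and the interpolating solutions of a least squares problem near a point where the Jacobian has full row rank. More generally, there is such a manifold through every local minimum at which a Polyak--\L ojasiewicz inequality holds \cite{rebjock}.

Let $NM$ be the normal bundle of $M$ and $\nabla^\perp$ its normal connection. For $\nu\in N_mM$, the shape operator $S_\nu$ is the symmetric operator on $T_mM$, linear in $\nu$, such that
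\begin{equation}\label{eq:weingarten}
\dot\nu=-S_\nu\dot m+\nabla^\perp_t\nu
\end{equation}
along any curve $(m(t),\nu(t))$ in $NM$ \cite{dajczer}. We identify the velocity of such a curve with $\dot m+\nabla_t^\perp\nu\in T_mM\oplus N_mM=\R^n$. The differential of $(m,\nu)\mapsto\nu$ is then $(-S_\nu)\oplus I$. Finally, let $\rho$ be the largest rank of $\sum_ib_iA_i(\theta)$ over all $b\in\R^T$ and $\theta\in\R^n$.

\begin{theorem}\label{thm:main}
Suppose that $L$ has a Morse--Bott manifold $M$ with a point $(m_0,\nu_0)\in NM$ at which one of the following holds:
\begin{enumerate}
\item[(i)] $S_{\nu_0}$ is invertible, which is automatic if $M$ is a point.
\item[(ii)] $\codim M+\rank S_{\nu_0}\ge\rho$, and the losses $L_i$ are bounded below.
\end{enumerate}
Then the tasks $L_1,\dots,L_T$ commute if and only if they are modular.
\end{theorem}

Condition (ii) allows for models whose Hessians are singular everywhere. The proof transports the task gradients back to $M$ along the trajectories of the continuous Newton method. This splits the normal bundle of $M$, and Lemmas \ref{lem:lines} and \ref{lem:span} then turn that splitting into one of $\R^n$.

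\begin{proof}
Assume that the tasks commute.

\emph{Step 1: the Newton direction is common to all tasks.} Let $d=\codim M+\rank S_{\nu_0}$, so that $d\ge\rho$ in both cases. For $z=(m,\nu)$ near $z_0=(m_0,\nu_0)$ and small $t$, put
\[
E(z,t)=m+tA(m)^+\nu,\qquad G(z,t)=\frac{X(E(z,t))}{t}.
\]
Since $X$ vanishes on $M$, the map $G$ extends analytically to $t=0$, with $G(z,0)=\nu$. Hence $\partial_zG$ has rank at least $d$ near $(z_0,0)$. For $t\ne0$ we have $\partial_zG=A(E)\,\partial_zE/t$. It follows that $d=\rho$ and that $A(E)$ has rank $\rho$ for $t\ne0$. In case (i) this means $\rho=n$.

We claim that on the open set where $\rank A=\rho$,
\begin{equation}\label{eq:range}
\ran A_i\subset\ran A\qquad\text{and}\qquad X_i\in\ran A .
\end{equation}
Only case (ii) needs an argument. By Lemma \ref{lem:hessians} the Hessians at a point have a common eigenbasis. If one basis vector were killed by $A$ but not by $A_i$, then $A+sA_i$ would have rank above $\rho$ for small $s\ne0$. Thus $\ker A\subset\ker A_i$, which is the first claim. Any $v\in\ker A(\theta)$ extends to a local analytic section of $\ker A$. By Lemma \ref{lem:lines}, $L_i$ is affine on the line $\theta+\R v$. It is bounded below, so $\langle X_i(\theta),v\rangle=0$. This is the second claim.

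On the same set we obtain
\begin{equation}\label{eq:newton}
Av=X\quad\Longrightarrow\quad A_iv=X_i\ \text{ for all }i .
\end{equation}
Indeed $AA_iv=A_iAv=A_iX=AX_i$, and $A$ is injective on its range.

\emph{Step 2: transport to $M$.} For $t\ne0$, \eqref{eq:range} shows that $\partial_tG=A(E)\partial_tE/t-X(E)/t^2$ lies in $\ran A(E)$. So the full differential of $G$ has rank at most $\rho$ for $t\ne0$, and by continuity also for $t=0$. Near $(z_0,0)$, then, $\partial_zG$ has constant rank $\rho$ and its range contains $\partial_tG$. In local coordinates on $NM$, the equation
\[
\dot z=-(\partial_zG)^+\,\partial_tG,\qquad z(0)=(m,\nu),
\]
is therefore analytic and keeps $G$ constant. The curve $\theta(t)=E(z(t),t)$ satisfies $\theta(0)=m$ and $X(\theta(t))=t\nu$.

Differentiating gives $A(t\dot\theta)=X$. By \eqref{eq:newton}, $t\frac{d}{dt}X_i(\theta(t))=X_i(\theta(t))$ for small $t>0$. Thus $X_i(\theta(t))=tv_i$ for a constant vector $v_i$. In particular $X_i(m)=0$ for all $m$ near $m_0$, so $A_i(m)$ kills $T_mM$. At $t=0$ we have $A(m)\dot\theta=\nu$ and $A_i(m)\dot\theta=v_i$. Therefore
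\[
v_i=R_i(m)\nu,\qquad R_i(m):=A_i(m)A(m)^+ .
\]
By Lemma \ref{lem:hessians}, the $R_i(m)$ are commuting symmetric operators on $N_mM$.

Fix a small $t_0>0$. The map $E(\cdot,t_0)$ is a local diffeomorphism by the tubular neighborhood theorem, and so is $z(0)\mapsto\theta(t_0)$. We invert the latter and rescale $\nu$ by $t_0$. This gives a ball $U\subset\R^n$ and an analytic diffeomorphism $\theta\mapsto(m(\theta),\nu(\theta))$ from $U$ onto an open subset of $NM$, with
\begin{equation}\label{eq:transport}
X=\nu,\qquad X_i=R_i(m)\nu\qquad\text{on }U .
\end{equation}
Let $W(\theta)$ be its differential, viewed as an invertible operator on $\R^n$.

\emph{Step 3: the normal bundle splits.} The equation $A_iX=AX_i$ says that $\langle X,\dot X_i\rangle=\langle X_i,\dot X\rangle$ along every curve in $U$. Take a curve along which $\nabla^\perp_t\nu=0$, with arbitrary $\dot m$. Then $\dot X$ is tangent to $M$, and \eqref{eq:transport} gives $\langle\nu,(\nabla^\perp_{\dot m}R_i)\nu\rangle=0$. This holds for an open set of $\nu\in N_mM$, and $\nabla^\perp_{\dot m}R_i$ is symmetric. Hence $R_i$ is parallel over the connected set $m(U)$. The joint eigenspaces of the $R_i$ thus form orthogonal parallel subbundles $N_1,\dots,N_K$, with constant and distinct joint eigenvalues $(c_{1k},\dots,c_{Tk})$.

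Let $\Pi_k$ be the projection of $N_mM$ onto $N_k$, and regard $\nu_k=\Pi_k\nu$ as a vector field on $U$. By \eqref{eq:weingarten},
\begin{equation}\label{eq:pieces}
X=\sum_k\nu_k,\qquad X_i=\sum_kc_{ik}\nu_k,\qquad D_k:=D\nu_k=Q_kW,\quad Q_k:=(-S_{\nu_k})\oplus\Pi_k .
\end{equation}
For $j\ne k$ we have $\langle\nu_j,\nu_k\rangle=0$ and $D_k^\top\nu_j=W^\top Q_k\nu_j=0$. So the one-form $\langle\nu_j,d\nu_k\rangle$ vanishes. Its exterior derivative vanishes too, which says that $D_j^\top D_k=W^\top Q_jQ_kW$ is symmetric. Hence the symmetric operators $Q_k$ commute.

\emph{Step 4: each $D_k$ is symmetric.} Choose $b\in\R^T$ so that the numbers $r_k=\sum_ib_ic_{ik}$ are distinct, and let $g=\sum_ib_iL_i$. The matrices $A=\sum_kD_k$ and $\nabla^2g=\sum_kr_kD_k$ are symmetric.

Fix a point of $U$. Take a common orthonormal eigenbasis $(e_a)$ of the $Q_k$, with each $e_a$ either tangent to $M$ or in some $N_k$. Write $Q_ke_a=s^a_ke_a$, with $s^a\in\R^K$. The entries of $D_k$ in this basis are $s_k^aW_{aa'}$. With $\sigma(s)=(\sum_ks_k,\sum_kr_ks_k)$, the symmetry of $A$ and $\nabla^2g$ reads
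\[
\sigma\big(W_{aa'}s^a-W_{a'a}s^{a'}\big)=0\qquad\text{for all }a,a' .
\]
So all $D_k$ are symmetric at this point, provided $\sigma$ is injective on each $\operatorname{span}(s^a,s^{a'})$.

This proviso holds at arbitrarily close points. Keep $m$ and replace $\nu$ by $\sum_k\lambda_k\nu_k$, with all $\lambda_k$ near $1$. The same eigenbasis works, and each span is replaced by its image under $\Lambda=\diag(\lambda)$. (For a normal $e_a$, the vector $s^a$ stays on a coordinate axis, which $\Lambda$ preserves.) If a span is a line $\R s$, then $\sum_k\lambda_ks_k$ is a nonzero polynomial in $\lambda$. If it is a plane with basis $s,s'$, then
\[
\det\big(\sigma(\Lambda s),\sigma(\Lambda s')\big)=\sum_{j<k}\lambda_j\lambda_k\,(r_k-r_j)(s_js'_k-s_ks'_j)
\]
is again a nonzero polynomial. A generic $\lambda$ thus satisfies the proviso for all pairs $a,a'$. By continuity, every $D_k$ is symmetric on $U$.

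\emph{Step 5: the splitting is linear.} Fix $k$. The function $u=g-r_kL$ is analytic on all of $\R^n$, and $\nabla^2u=\sum_{j\ne k}(r_j-r_k)D_j$ on $U$. Since $D_j\nu_k=D_j^\top\nu_k=0$ for $j\ne k$, Lemma \ref{lem:lines} applies with $w=\nu_k$. It gives $\sum_{j\ne k}(r_j-r_k)D_jD_k=0$. As $D_jD_k=D_j^\top D_k=W^\top Q_jQ_kW$, this means
\[
\sum_{j\ne k}(r_j-r_k)\,S_{\nu_j}S_{\nu_k}=0 .
\]
The $\nu_j$ can be rescaled independently, so each term vanishes. Hence $Q_jQ_k=0$ and $D_jD_k=0$ for $j\ne k$.

Let $V_k$ be the span of the values of $\nu_k$ on $U$. By Lemma \ref{lem:span}, the $V_k$ are mutually orthogonal, so $\nu_k=P_kX$. Consequently $X_i=\sum_kc_{ik}P_kX$, and $P_kA=D_k$ is symmetric. Both identities extend from $U$ to $\R^n$ by analyticity. The symmetry of $P_kA$ gives $P_kA=P_kAP_k$. So $P_kX(\theta)=P_kX(P_k\theta)$, which is the gradient of $\theta\mapsto L(P_k\theta)$. This proves \eqref{eq:modular}, with $\ell_k$ the restriction of $L$ to $V_k$.
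\end{proof}

The curvature condition is often automatic. The following form applies, for instance, whenever the joint loss is coercive, as it is for nonnegative losses with weight decay.

\begin{corollary}\label{cor:noline}
Suppose that $L$ has a Morse--Bott manifold and that its critical set contains no straight line. Then the tasks commute if and only if they are modular.
\end{corollary}

\begin{proof}
We verify (i). If it fails, choose $(m_0,\nu_0)$ at which $e=\dim\ker S_{\nu_0}\ge1$ is minimal. Near this point the map $\Gamma(m,\nu)=\nu$ has constant rank $n-e$. Its local fiber over $\nu_0$ is $F\times\{\nu_0\}$, where $F\subset M$ has dimension $e$ and $T_mF=\ker S_{\nu_0}=(\ran d\Gamma)^\perp$. The range of $d\Gamma$ is constant along the fiber, being the tangent space of the image at $\nu_0$. So $F$ is an open piece of an affine space. Then $X$ vanishes on a segment, and by analyticity on a whole line.
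\end{proof}

\paragraph{Interpretation:} \emph{Under these hypotheses, commuting tasks share only identical subproblems.} A step on task $i$ acts on module $k$ as a gradient step on $\ell_k$ with step size $hc_{ik}$. A task schedule is then just a step size schedule for $K$ independent problems. \emph{With independent data they share nothing.} In the proof, $N_k\subset\ran A_i(m)$ whenever $c_{ik}\ne0$. So the tasks are isolated as soon as the ranges of the $A_i$ on $M$ intersect pairwise in zero. This is the case for least squares at interpolating solutions where the joint Jacobian has full row rank. The theorem can also be applied to the coordinates of an analytic commuting parametrization on $\R^n$ in the sense of \cite{li}. It then says that, after a rotation, the parametrization is an affine image of a separable one.

The next three remarks show that no hypothesis can be removed, even for two nonnegative losses with a common zero. In each of them $L=L_1+L_2$.

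\begin{remark}[Regularity]
Let $C\subset\R^3$ be a circular convex cone and $C^\circ$ its polar. Let $p(\theta)$ and $q(\theta)$ be the nearest points to $\theta$ in $C$ and $C^\circ$. By Moreau's theorem \cite{moreau}, $\theta=p+q$ is the unique orthogonal decomposition with $p\in C$ and $q\in C^\circ$. The convex $C^{1,1}$ losses $L_1=\|p\|^2/2$ and $L_2=\|q\|^2/2$ have gradients $p$ and $q$. Their flows commute, since together they send $\theta$ to $e^{-s}p+e^{-t}q$ in either order. Their sum is $\|\theta\|^2/2$, so modularity would force $p$ to be linear, which it is not. These losses are analytic outside $C\cup C^\circ$, so analyticity on $U$ alone would not suffice in Theorem \ref{thm:isolation} either.
\end{remark}

\begin{remark}[Degenerate minima]
Let $u,v$ be linear forms on $\R^2$ with $\|\nabla u\|^2=\|\nabla v\|^2=3$ and $\langle\nabla u,\nabla v\rangle=2$. Put
\[
L_1=u^4(u^2-4uv+5v^2),\qquad L_2=v^4(v^2-4uv+5u^2).
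\]
These are the integrals of $60\,t(t-u)^2(t-v)^2\,dt$ from $0$ to $u$ and to $v$, of a type familiar from the theory of $\vee$-systems \cite{feigin}. Both are nonnegative, and $L$ vanishes only at $0$. We have
\[
X_1=10u^3\big((u^2-4uv+6v^2)\,\partial_u+(4v^2-uv)\,\partial_v\big),
\]
and $X_2$ is obtained by exchanging $u$ and $v$. Both $X_1(X_2u)$ and $X_2(X_1u)$ equal $100u^3v^3(-4u^3+19u^2v+36uv^2-6v^3)$. By symmetry, the tasks commute. If they were modular, some $aL_1+bL_2$ with $(a,b)\ne0$ would be a multiple of the sixth power of a linear form. Having no $u^3v^3$ term, it would be a multiple of $u^6$ or $v^6$. The coefficients of $u^5v$ and $uv^5$ then force $a=b=0$.
\end{remark}

\begin{remark}[Flat manifolds of minima]\label{rem:flat}
A straight Morse--Bott line of minima does allow commuting tasks that are not modular. We construct them with a Ribaucour transformation \cite{dajczer}. Write $\langle s\rangle=\sqrt{1+s^2}$ and $q(s)=\langle s\rangle+\langle s\rangle^{1/2}$. On $\R^3$ let $\varphi(z)=\sum_i\varphi_i(z_i)$, where $\varphi_1=\varphi_2=(1-\cos)/100$ and $\varphi_3$ solves $\varphi_3'=\sqrt{q(\varphi_3)}$ with $\varphi_3(0)=0$. Set
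\[
\eta=\nabla\varphi,\quad\kappa=\frac{2\varphi}{\|\eta\|^2},\quad O=I-\frac{2\eta\eta^\top}{\|\eta\|^2},\quad H=I-\kappa\nabla^2\varphi,\quad\theta=z-\kappa\eta .
\]
Then $d\theta=OH\,dz$, where $O$ is a reflection and $H$ is diagonal. Since $|\kappa|\le2$, we have $H_{11},H_{22}\ge0.98$. The variable $s=\varphi_3(z_3)$ ranges over $\R$. The bounds $q-sq'\ge\langle s\rangle^{1/2}/2$, $|q'|\le3/2$ and $\|\eta\|^2\le3\langle s\rangle$ give
\[
H_{33}=\frac{\|\eta\|^2-\varphi\,q'(s)}{\|\eta\|^2}\ge\frac{1}{7\langle s\rangle^{1/2}},\qquad\text{so}\qquad H_{33}\,|dz_3|\ge\frac{|ds|}{10\langle s\rangle}.
\]
The pulled-back metric $\sum_iH_{ii}^2dz_i^2$ is therefore complete. So $z\mapsto\theta$ is a covering map, and hence an analytic diffeomorphism of $\R^3$.

For $i=1,2$, regard $L_i=\varphi_i-\kappa\eta_i^2/2$ as a function of $\theta$. It is nonnegative because $\eta_i^2\le\varphi_i/50$. Let $\Delta_i=e_ie_i^\top-(\eta_i^2/\|\eta\|^2)I$. Then $dL_i=\langle\Delta_i\eta,H\,dz\rangle$ and $O\Delta_i\eta=\Delta_i\eta$, which gives
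\[
X_i=\Delta_i\eta,\qquad dX_i=O\Delta_i\,d\eta,\qquad A_iX_j=O\Delta_i\nabla^2\varphi\,H^{-1}\Delta_j\eta .
\]
The last expression is symmetric in $i,j$, as its middle factors are diagonal. So the tasks commute. On the third axis both losses vanish and $A_i$ is a positive multiple of $e_ie_i^\top$, so this axis is a Morse--Bott manifold. There $A_1A_2=0$ and $A_2\ne0$. A modular form would thus contain a nonzero module with $c_{1k}=0$, and $X_1$ would be orthogonal to a fixed nonzero vector. This is impossible, because the components of $\|\eta\|^2X_1=\eta_1(\eta_2^2+\eta_3^2,-\eta_1\eta_2,-\eta_1\eta_3)$ are linearly independent functions.
\end{remark}

\section{Approximate modularity when the Lie bracket is small}

In practice a bracket is at best small, and the dimension is large. For two quadratic forms, Lin's theorem \cite{lin,kachkovskiy}, in its real version \cite{loring}, says that almost commuting Hessians of bounded norm are close to commuting ones, uniformly in the dimension. We now determine what survives for nonlinear gradients.

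Fix $\beta\ge1$, and let $\B$ be the closed unit ball. Call a pair of $C^2$ losses on $\R^n$ {\bf admissible} if their Hessians are bounded by $\beta$ and $\beta$-Lipschitz in operator norm, and if $L=L_1+L_2$ satisfies $\nabla^2L\succeq I$ and $\nabla L(0)=0$. No analyticity is assumed. Below, $C$ denotes constants that depend only on $\beta$.

\begin{theorem}\label{thm:stable}
Let $0<\eps\le1$. Consider admissible pairs with $\|[\nabla L_1,\nabla L_2]\|\le\eps$ on $4\beta\B$.
\begin{enumerate}
\item[(a)] For each such pair there is a constant symmetric matrix $R$ with $\|\nabla L_2-R\nabla L\|\le C\sqrt\eps$ on $\B$. The exponent $1/2$ is optimal.
\item[(b)] For each such pair and each probability measure $\mu$ on $\B$, there are modular tasks $\widetilde L_1,\widetilde L_2$ with $\|\nabla L_i-\nabla\widetilde L_i\|_{L^2(\mu)}\le C\eps^{1/9}$ for $i=1,2$.
\item[(c)] For an absolute constant $\beta$ and all large $n$, there is such a pair with $\eps=\mathcal O(1/n)$ for which every differentiable modular pair satisfies $\max_i\sup_\B\|\nabla L_i-\nabla\widetilde L_i\|>1/100$.
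\end{enumerate}
\end{theorem}

\begin{proof}
(a) The map $X=\nabla L$ is a diffeomorphism of $\R^n$ with $\|\theta\|\le\|X(\theta)\|\le2\beta\|\theta\|$. Use $p=X(\theta)$ as a coordinate, and put $Y(p)=X_2(\theta)$ and $\gamma(p)=\langle p,Y(p)\rangle/2$. The Jacobian $DY=A_2A^{-1}$ is bounded by $C$ and is $C$-Lipschitz. Moreover
\begin{equation}\label{eq:euler}
\nabla\gamma-Y=\tfrac12\big(DY^\top p-Y\big)=\tfrac12A^{-1}[X_1,X_2].
\end{equation}
In particular $\|Y(0)\|\le\eps$. For $0<t\le1$ let $Y_t(p)=Y(tp)/t$ and $\gamma_t(p)=\gamma(tp)/t^2$. Then $DY_t$ is $Ct$-Lipschitz, and on $4\beta\B$ we have
\[
\|\nabla\gamma_t-Y_t\|\le\frac\eps t,\qquad|\partial_t\gamma_t(p)|=\frac{|\langle p,(\nabla\gamma-Y)(tp)\rangle|}{t^2}\le\frac{C\eps}{t^2}.
\]

Let $\sqrt\eps\le t\le1$, $Z=Y_t-Y_{t/2}$ and $a=(\eps/t^2)^{1/3}\le1$. Up to an error $C\eps/t$, the field $Z$ is the gradient of $\gamma_t-\gamma_{t/2}$, a function bounded by $C\eps/t$. So for $p\in3\beta\B$ and a unit vector $v$, the average of $\langle Z(p+sv),v\rangle$ over $|s|\le a$ has size at most $C\eps/(ta)$. By Taylor's formula, this average is within $Cta^2$ of $\langle Z(p),v\rangle$. This bounds $Z$, and a difference quotient of step $a$ then bounds $DZ$:
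\[
\|Z\|\le C\eps^{2/3}t^{-1/3}\ \text{ on }3\beta\B,\qquad\|DZ\|\le C(\eps t)^{1/3}\ \text{ on }2\beta\B .
\]
Let $\tau$ be the power of $1/2$ in $[\sqrt\eps,2\sqrt\eps)$. Summing over $t=1,1/2,\dots,2\tau$ gives $\|Y-Y_\tau\|\le C\sqrt\eps$ and $\|DY-DY_\tau\|\le C\eps^{1/3}$ on $2\beta\B$.

Let $R_0=DY(0)$. On the same ball, Taylor's formula bounds $\|Y_\tau(p)-R_0p\|$ and $\|DY_\tau-R_0\|$ by $C\sqrt\eps$. So $R_0p$ is within $C\sqrt\eps$ of the gradient $\nabla\gamma_\tau(p)$. Integrating around unit circles centered at $0$ gives $\|R_0-R_0^\top\|\le C\sqrt\eps$. The matrix $R=(R_0+R_0^\top)/2$ thus satisfies the bound in (a). It also satisfies $\|A_2-RA\|\le C\eps^{1/3}$ on $\B$, and taking transposes gives
\begin{equation}\label{eq:almost}
\|RA-AR\|\le\delta:=C\eps^{1/3}\qquad\text{on }\B .
\end{equation}

For optimality take $n=1$, $\beta=2$, $L=\theta^2/2$ and $L_2'=\sqrt{\eps\theta^2+\eps^2}$. The bracket $\theta L_2''-L_2'$ has size at most $\eps$. Since $L_2'(\pm1)\ge\sqrt\eps$, every linear function differs from $L_2'$ by at least $\sqrt\eps$ at $1$ or at $-1$.

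(b) We use the standard device of cutting a spectrum along a randomly shifted grid. Let $\omega=\eps^{1/9}$, let $\xi$ be uniform in $[0,1]$, and put $c_k=(k+\xi)\omega$ for $k\in\mathbb Z$. Let $P_k$ be the spectral projection of $R$ for $[c_k,c_{k+1})$. Summing over the nonzero $P_k$, define
\[
\widetilde L_1(\theta)=\sum_k(1-c_k)L(P_k\theta),\qquad\widetilde L_2(\theta)=\sum_kc_kL(P_k\theta).
\]
Their sum has gradient $\widetilde X(\theta)=\sum_kP_kX(P_k\theta)$. Also $\nabla\widetilde L_2=\widetilde R\widetilde X$, where $\widetilde R=\sum_kc_kP_k$ is within $\omega$ of $R$. By (a), both gradient errors on $\B$ are at most $C(\sqrt\eps+\omega+\|X-\widetilde X\|)$.

Fix $\theta\in\B$. Let $H_k$ be the average of $A$ over the segment from $P_k\theta$ to $\theta$, which also satisfies \eqref{eq:almost}. With $u_k=\sum_{j<k}P_j\theta$ and $u_k'=\sum_{j>k}P_j\theta$, we have $P_k(X-\widetilde X)=P_kH_k(u_k+u'_k)$. For $t\ge0$ set
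\[
\chi_k(t)=P_ke^{-t(R-c_k)}H_k\,e^{t(R-c_k)}u_k,\qquad a_k(t)=\|e^{t(R-c_k)}u_k\| .
\]
Since $\|P_ke^{-t(R-c_k)}\|\le1$, we have $\|\chi_k\|\le2\beta a_k$ and $\|\dot\chi_k\|\le\delta a_k$. Therefore
\[
\|P_kH_ku_k\|=\|\chi_k(0)\|\le2\beta\,a_k(1/\delta)+\delta\int_0^{1/\delta}a_k(t)\,dt .
\]
For each eigenvalue $r$ of $R$ we have $\mathbb E\sum_{c_k>r}e^{-2t(c_k-r)}=1/(2t\omega)$. Hence $\mathbb E\sum_ka_k(t)^2\le1/(2t\omega)$, and Minkowski's inequality yields $\mathbb E\sum_k\|P_kH_ku_k\|^2\le C\delta/\omega$. The same argument, with $c_{k+1}-R$ in place of $R-c_k$, handles $u_k'$. So $\mathbb E\|X(\theta)-\widetilde X(\theta)\|^2\le C\eps^{2/9}$. We integrate against $\mu$ and choose a value of $\xi$ that does at least as well as the mean.

(c) Define unit vectors $w_2,\dots,w_{2n}$ by $w_{2j}=e_j$ and $w_{2j+1}=(e_j+e_{j+1})/\sqrt2$. Fix a smooth convex function $\phi$ that vanishes on $(-\infty,3/4]$, with $\phi'(1)=1$ and with $\phi'',\phi'''$ bounded. With $R=\diag(j/n)_{j\le n}$, put
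\[
L=\frac{\|\theta\|^2}2+\sum_a\phi(\langle w_a,\theta\rangle),\qquad L_2=\frac{\langle\theta,R\theta\rangle}2+\sum_a\frac a{2n}\,\phi(\langle w_a,\theta\rangle),\qquad L_1=L-L_2 .
\]
Since $\sum_aw_aw_a^\top\preceq3I$, this pair is admissible for an absolute $\beta$. The field $F=X_2-RX$ vanishes at $0$, and $DF$ is tridiagonal with entries $\mathcal O(1/n)$. From $A_2=A_2^\top=AR+DF^\top$ we get $[X_1,X_2]=DF^\top X-AF$, which has size $\mathcal O(\|\theta\|/n)$.

Suppose a modular pair has gradients within $\zeta=1/100$ of these on $\B$, and let $\widetilde X$ be the gradient of its sum. By adding a module with zero coefficients, we may assume that the modules span $\R^n$. If $P$ projects onto a sum of modules, then $P\widetilde X(\theta)=P\widetilde X(P\theta)$. So the field $N(\theta)=X(\theta)-\theta$ satisfies $\|PN(\theta)-PN(P\theta)\|\le4\zeta$ on $\B$.

Now $N(w_a)=w_a$, and $N$ vanishes on $\frac34\B$. Thus $\|Pw_a\|\le3/4$ implies $\|Pw_a\|\le4\zeta$, and the same holds for $I-P$. For each $a$ it follows that
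\[
\|Pw_a\|\le4\zeta\qquad\text{or}\qquad\|(I-P)w_a\|\le4\zeta .
\]
Since $\langle w_a,w_{a+1}\rangle=1/\sqrt2>8\zeta$, the same alternative holds for all $a$. Add the modules to $P$ one at a time. At some module $k$ the alternative switches, and then $\|(I-P_k)w_a\|\le8\zeta$ for all $a$.

On that module the tasks are proportional. So there is a unit vector $(b,b')$ with $P_k(b\widetilde X+b'\nabla\widetilde L_2)=0$ identically. Evaluating at $\theta=e_j/2$ gives $|b+b'j/n|\le6\zeta/(1-8\zeta)<0.07$. The cases $j=1$ and $j=n$ contradict $b^2+b'^2=1$.
\end{proof}

\paragraph{Interpretation:} \emph{A small bracket forces modular behavior on any prescribed distribution of weights.} By (a), the task gradients are nearly fixed linear transforms of the joint gradient. By (b), they are close on average to those of a modular system. \emph{Gradual specialization avoids a single splitting.} In (c), overlapping features form a long chain along which the relative weight of the two tasks changes slowly. The bracket is small, yet no decomposition into modules is accurate on the whole ball. So the uniform nonlinear analogue of Lin's theorem already fails for two tasks.

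\section{Conclusion}

We described the tasks for which the conflict terms of \cite{dherin} disappear. For analytic losses, removing both terms is the same as isolating parameters. Removing only the Lie bracket is the same as modularity, provided the joint loss has a nondegenerate critical point or a sufficiently curved Morse--Bott manifold. The informal picture of subspaces that do not interact is thus correct under these conditions, once tasks are allowed to have subproblems in common. The results concern the Euclidean gradient and do not cover optimizers with memory or adaptive preconditioning. We do not know the optimal exponent in Theorem \ref{thm:stable}(b). The counterexamples indicate where a method based on Lie brackets could find room for sharing without order dependence: nonsmooth losses, degenerate minima, flat manifolds of solutions, and long chains of slowly specializing features.

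\end{document}
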